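\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Finite-Dimensional Equilibrium Sets and Polynomial-Time Approximation in Smooth Strongly Concave Bayesian Games with Square-Integrable Beliefs}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
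\end{center}

\noindent\textbf{Abstract.}
Guo, Xu and Zhang \cite{GXZ} gave verifiable conditions for a Bayesian game with non-finite type and action spaces to have a continuous equilibrium, and approximated such equilibria by polynomial decision rules. Their analysis does not bound the work needed to reach a given accuracy. We consider games with $n$ players and $k$ action variables in total, ranging over compact convex sets. Expected utilities are strongly concave in own action, marginal utilities are bounded and Lipschitz in the actions with condition number $\kappa$, and beliefs have densities with second moment at most $H$ under a reference distribution. No monotonicity, contraction or regularity in the types is assumed. With $D=nk\kappa^2H$, we prove that the set of equilibria has box-counting dimension $O(D)$. We give a randomized scheme which lists approximate equilibria, one within $\varepsilon$ of \emph{every} exact equilibrium, using $(D/\varepsilon)^{O(D)}$ operations and oracle calls for a fixed gradient bound and confidence level. Neither bound involves the dimension of the type spaces. For two players, the dimension bound and the exponent are optimal up to an absolute constant. Under the randomized exponential time hypothesis, an exponent linear in $H$ is needed even to select the best equilibrium for a given objective. Finally, if the concavity is only of order $\nu>2$, the worst-case metric entropy of the equilibrium set is of order $\varepsilon^{-2(\nu-2)}$, so no such scheme exists. We apply the results to rent-seeking contests with interdependent values and a positive minimum effort.

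\section{Introduction}

In a Bayesian game each player chooses a behavioural function, which assigns an action to each of its types. When the types form a continuum, an equilibrium is a fixed point in a function space. Two questions arise as soon as one tries to compute it: how large can the set of equilibria be, and how fast does the cost grow with the required accuracy?

Meirowitz \cite{Mei} proved that continuous equilibria exist when the best responses are equi-continuous. Guo, Xu and Zhang \cite{GXZ} derived the equi-continuity from growth conditions on the expected utilities, such as strong concavity. They also restricted behavioural functions to polynomials, and showed that uniform cluster points of the resulting equilibria are equilibria of the original game. Tao and Xu \cite{TX} extended this approach to coupled constraints. The number of polynomial coefficients grows with the accuracy and with the dimension of the types, and one is left with a general equilibrium problem in that many variables. Equi-continuity alone does little to limit the search: covering the bounded Lipschitz functions on $[0,1]^m$ to accuracy $\varepsilon$ takes $\exp(c\varepsilon^{-m})$ balls.

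More is known when the equilibrium is forced to be unique. Ui \cite{Ui} treated games whose payoff gradient is monotone. Su and Xu \cite{SX} showed that the best response operator is a contraction when strong concavity dominates the interaction between the players. Without such structure there is a known obstacle: Rubinstein \cite{Rub} proved that finding an approximate equilibrium of a finite two-player Bayesian game is PPAD-complete even at constant accuracy.

Sampling offers a way around large strategy spaces. Lipton, Markakis and Mehta \cite{LMM} searched over sparse strategies in normal-form games. Daskalakis, Golowich, Haghtalab and Shetty \cite{DGHS} removed the dependence on the number of actions when deviations have bounded densities. These searches take time exponential in $1/\varepsilon^2$. Time polynomial in $1/\varepsilon$ is known under algebraic restrictions such as fixed rank \cite{KT}.

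In this paper we show that smoothness and strong concavity in the actions, together with square-integrable beliefs, already give time polynomial in $1/\varepsilon$, for any fixed strength of interaction. The conditions are stated in Assumption \ref{A}. Write $D=nk\kappa^2H$ as in the abstract. The contributions are the following.

\begin{itemize}
\item The equilibrium set has box-counting dimension at most $432D$, whatever the type spaces (Theorem \ref{t-dim}). There are two-player games in which it has dimension at least $D/8$.

\item Given oracles for sampling, densities, marginal utilities and projections, all equilibria can be approximated in time polynomial in $1/\varepsilon$, with exponent $O(D)$ (Theorem \ref{t-all}). The same holds for selecting the best equilibrium for a Lipschitz objective (Corollary \ref{c-opt}). For the latter problem the exponent cannot be $o(H)$ unless the randomized exponential time hypothesis fails (Theorem \ref{t-eth}).

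\item Concavity of second order, which gives the second order growth condition of \cite{GXZ}, is the exact threshold. For order $\nu>2$, the logarithm of the number of $\varepsilon$-balls needed to cover the equilibria is, in the worst case, of order $\varepsilon^{-2(\nu-2)}$ (Theorem \ref{t-nu}).
\end{itemize}

The proofs rest on one observation. Suppose that someone who knows an equilibrium reveals, at each step of a stochastic gradient iteration, a few bits about its value at one random type profile. The iteration then converges to that equilibrium at a linear rate, even if the equilibrium is unstable. Hence $O(D\log(1/\varepsilon))$ bits describe any equilibrium to small accuracy $\varepsilon$, and we can try all descriptions.

Several ingredients are borrowed. Counting by sampling is Maurey's empirical method \cite{Pis}, and the use of random points to avoid the curse of dimensionality follows Rust \cite{Rust}. The control variate is that of Johnson and Zhang \cite{JZ}, and the random truncation which removes rounding bias is that of McLeish \cite{McL} and Rhee and Glynn \cite{RG}. Finite dimensionality of invariant sets of smooth compact maps goes back to Mallet-Paret \cite{MP} and Ma\~n\'e \cite{Man}. Our best response operator need not be differentiable, and we need explicit bounds and an algorithm, so we argue differently.

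Section 2 sets up the model. Section 3 bounds the size of the equilibrium set. Section 4 develops the approximation schemes and the computational lower bound, and Section 5 turns to contests.

\section{The model}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a measurable type space $\Theta_i$ and a nonempty compact convex action set $\A_i\subset\R^{k_i}$, $k_i\ge1$. We scale the actions so that each $\A_i$ has diameter at most $1$. Put $\Theta=\prod_i\Theta_i$, $\A=\prod_i\A_i$ and $k=\sum_ik_i$. The utility $u_i:\A\times\Theta\to\R$ is bounded and measurable, and type $\theta_i$ has belief $\eta_i(\cdot|\theta_i)$ about the rivals' types. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the Euclidean projection.

Let $\F$ be the set of profiles $f=(f_1,\dots,f_n)$ of measurable behavioural functions $f_i:\Theta_i\to\A_i$, and write $f(\theta)=(f_i(\theta_i))_{i\in N}$. The expected utility of player $i$ is
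\[
\rho_i(a_i,f_{-i},\theta_i):=\int_{\Theta_{-i}}u_i(a_i,f_{-i}(\theta_{-i}),\theta_i,\theta_{-i})\,d\eta_i(\theta_{-i}|\theta_i).
\]

\begin{defi}[Behavioural function equilibria]\rm
A profile $g\in\F$ is an \emph{equilibrium} if
\[
\mbox{(BNE)}\qquad g_i(\theta_i)\in\arg\max_{a_i\in\A_i}\rho_i(a_i,g_{-i},\theta_i)\quad\mbox{for all }\theta_i\in\Theta_i,\ i\in N.
\]
The set of equilibria is denoted by $\Eq$.
\end{defi}

Below, $\nabla u_i$ and $\nabla\rho_i$ are gradients in $a_i$.

\begin{assu}\label{A}
There are constants $B$, $H$, $0<\sigma\le L$, $\nu\ge2$ and a probability measure $\mu$ on $\Theta$, with marginals $\mu_i$ and $\mu_{-i}$, such that the following hold for $i\in N$.
\begin{itemize}
\item[(a)] $u_i$ is differentiable in $a_i$, $\|\nabla u_i\|\le B$, and $\|\nabla u_i(a,\theta)-\nabla u_i(a',\theta)\|\le L\|a-a'\|$ for all $a,a'\in\A$, $\theta\in\Theta$.
\item[(b)] $\eta_i(\cdot|\theta_i)$ has a jointly measurable density $h_i(\theta_{-i}|\theta_i)$ with respect to $\mu_{-i}$, and $\int h_i(\theta_{-i}|\theta_i)^2d\mu_{-i}\le H$ for every $\theta_i$.
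\item[(c)] For all $f\in\F$, $\theta_i\in\Theta_i$ and $a_i,a_i'\in\A_i$,
\[
\big(\nabla\rho_i(a_i,f_{-i},\theta_i)-\nabla\rho_i(a_i',f_{-i},\theta_i)\big)^T(a_i-a_i')\le-\sigma\|a_i-a_i'\|^\nu .
\]
\end{itemize}
\end{assu}

Necessarily $H\ge1$. We set
\[
\kappa:=L/\sigma,\qquad \beta:=\max\{1,B/L\},\qquad D:=nk\kappa^2H\ge4,
\]
and use the norms $\|f\|_2:=(\int\|f(\theta)\|^2d\mu)^{1/2}$ and $\|f\|_\infty:=\max_i\sup_{\theta_i}\|f_i(\theta_i)\|$. By (c), each type has a unique best response to $f$. We denote it by $\Psi_i(f)(\theta_i)$. The measurable maximum theorem gives $\Psi(f)\in\F$, and $\Eq$ is the set of fixed points of $\Psi$. Some comments on the assumption are in order.

\begin{itemize}
\item[1.] Condition (c) implies the growth condition of order $\nu$ in \cite[Assumption 3.1(c)]{GXZ}, with constant $\sigma/\nu$. The case $\nu=2$ is strong concavity. The Lipschitz gradient in (a) is an additional requirement compared with \cite{GXZ}. On the other hand, we need no continuity in the types.

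\item[2.] A common prior is not required. If there is one, we may take it as $\mu$. Then $H-1$ bounds the $\chi^2$-divergence of each posterior from the prior, and $H=1$ for independent types of any dimension. If the beliefs have Lebesgue densities bounded by $c$ on compact convex bodies, we may take $\mu$ uniform and $H=c\max_i\mbox{vol}(\Theta_{-i})$.

\item[3.] Suppose that the $\Theta_i$ are metric spaces and that $\nabla u_i$ and $h_i$ are continuous in $\theta_i$. By Scheff\'e's lemma $\nabla\rho_i$ is then continuous in $\theta_i$, and hence so is $\Psi_i(f)$. In that case $\Eq$ consists of the continuous equilibria studied in \cite{GXZ}.
\end{itemize}

The assumption allows many equilibria, as the next example shows.

\begin{ex}[A continuum of equilibria]\label{ex1}\rm
Let $J,k_0\ge1$ be integers and let $m$ be a power of $2$. Let $(s_{pq})$ be an $m\times m$ Hadamard matrix, so that $s_{pq}=\pm1$ and $U:=(s_{pq}/\sqrt m)$ is orthogonal. Two players have types $\theta_1=(j,p)$ and $\theta_2=(j,q)$, where $j\in\{1,\dots,J\}$ and $p,q\in\{1,\dots,m\}$ are independent and uniform. Let $\A_i$ be the ball of radius $1/2$ about the origin in $\R^{k_0}$, and
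\[
u_i(a,\theta)=-\tfrac12\|a_i\|^2+\sqrt m\,s_{pq}\,a_1^Ta_2 .
\]
Assumption \ref{A} holds with $\nu=2$, $\sigma=1$, $L^2=m+1$ and $H=J$. Thus $D=4k_0(m+1)J$.

Take any $f_2$ with $\|f_2(j,q)\|\le1/(2\sqrt m)$, and put $f_1(j,p)=\sum_qU_{pq}f_2(j,q)\in\A_1$. Then $f_2(j,q)=\sum_pU_{pq}f_1(j,p)$, so both expected marginal utilities vanish at $f$. Hence $\Eq$ contains a ball in a linear space of dimension $k_0mJ\ge D/8$.
\end{ex}

\section{Dimension of the set of behavioural function equilibria}

We begin with existence and stability. The stability estimate is a variant of \cite[Theorem 3.1]{SX}. For $a_i\in\A_i$, $x\in\Theta_i$, $b\in\A$ and $\theta\in\Theta$, let
\[
\Gamma_i(a_i,x;b,\theta):=h_i(\theta_{-i}|x)\,\nabla u_i(a_i,b_{-i},x,\theta_{-i}),
\]
so that $\nabla\rho_i(a_i,f_{-i},x)=\int\Gamma_i(a_i,x;f(\theta),\theta)\,d\mu(\theta)$. By (a), (b) and the Cauchy--Schwarz inequality,
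\begin{equation}\label{eq:cs}
\|\nabla\rho_i(a_i,f_{-i},x)-\nabla\rho_i(a_i,f'_{-i},x)\|\le L\sqrt H\,\|f-f'\|_2 .
\end{equation}

\begin{lema}[Stability and existence]\label{l-exist}
Under Assumption \ref{A},
\begin{equation}\label{eq:lip}
\|\Psi(f)-\Psi(f')\|_\infty^{\nu-1}\le\kappa\sqrt H\,\|f-f'\|_2\quad\mbox{for all }f,f'\in\F .
\end{equation}
Moreover, $\Psi(\F)$ is totally bounded in $\|\cdot\|_2$, and $\Eq$ is nonempty and compact in both norms.
\end{lema}

\pf Add the first order conditions of the two best responses and use (c). This gives
\begin{equation}\label{eq:vi}
\sigma\|\Psi_i(f)(x)-\Psi_i(f')(x)\|^{\nu-1}\le\max_{a_i\in\A_i}\|\nabla\rho_i(a_i,f_{-i},x)-\nabla\rho_i(a_i,f'_{-i},x)\|,
\end{equation}
and (\ref{eq:lip}) follows from (\ref{eq:cs}).

Regard $\Gamma_i$ as a function of $(x,\theta_{-i})$ with values in $C(\A;\R^{k_i})$. It is Bochner integrable with respect to $\mu_i\otimes\mu_{-i}$. So it can be approximated in mean by finite sums $\sum_r1_{S_r}(x)1_{S_r'}(\theta_{-i})c_r$ with $c_r\in C(\A;\R^{k_i})$. As $f$ varies, the functions $a_i\mapsto\int_{S_r'}c_r(a_i,f_{-i}(\theta_{-i}))d\mu_{-i}$ are uniformly bounded and equi-continuous. By the Arzel\`a--Ascoli theorem, $\{\nabla\rho_i(\cdot,f_{-i},\cdot):f\in\F\}$ is therefore totally bounded in $L^1(\mu_i;C(\A_i;\R^{k_i}))$. By (\ref{eq:vi}) and the boundedness of $\A$, the set $\Psi(\F)$ is totally bounded in $\|\cdot\|_2$.

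Schauder's theorem now gives $f\in\F$ with $\|f-\Psi(f)\|_2=0$. By (\ref{eq:lip}), $g:=\Psi(f)$ satisfies $\Psi(g)=g$ at every type. The same argument shows that $\Eq$ is closed in $\|\cdot\|_2$, hence compact. By (\ref{eq:lip}), the two norms induce the same topology on $\Eq$.
\qed

Next we describe a procedure which turns a short string of integers into a profile. Define $e_0:=1$ and, for $t\ge0$,
\begin{equation}\label{eq:par}
\sigma_t:=\sigma\Big(\frac{e_t}4\Big)^{\nu/2-1},\qquad \tau_t:=\frac{\sigma_t}{24nHL^2},\qquad e_{t+1}:=(1-\tau_t\sigma_t)e_t .
\end{equation}
Put $r_t:=\sqrt{ne_t}$, $\delta_t:=r_t/\sqrt k$ and $M_t:=\lceil\beta^2/r_t^2\rceil$. The sequence $e_t$ decreases to $0$. For $\varepsilon\in(0,1)$, let $T(\varepsilon)$ be the first $t$ with $6ne_t\le\varepsilon^2$. Integer parts of vectors are taken coordinatewise.

\begin{alg}[Generation of candidates]\label{alg1}\rm
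Given $\varepsilon$, set $T=T(\varepsilon)$ and fix a constant profile $f^0$.
\begin{itemize}
\item[Step 1.] For $t=0,\dots,T-1$, draw $\theta^{t,0},\dots,\theta^{t,M_t}$ from $\mu$, and draw $\ell_t\in\{0,1,\dots\}$ with $\mbox{Prob}(\ell_t=\ell)=2^{-\ell-1}$. All draws are independent.

\item[Step 2.] A \emph{code} is a sequence $z=(z_0,\dots,z_{T-1})$ in $\mathbb Z^k$. It determines profiles $f^1,\dots,f^T$ as follows. Given $f^t$, let
\[
b_t:=\Pi_\A\big(f^t(\theta^{t,0})+\delta_t2^{-\ell_t}z_t\big),\qquad
b_t':=\Pi_\A\big(f^t(\theta^{t,0})+\delta_t2^{1-\ell_t}\lfloor z_t/2\rfloor\big),
\]
except that $b_t':=f^t(\theta^{t,0})$ when $\ell_t=0$. For $i\in N$ and $x\in\Theta_i$, write $a=f_i^t(x)$ and set
\begin{align*}
v'&:=\frac1{M_t}\sum_{s=1}^{M_t}\Gamma_i(a,x;f^t(\theta^{t,s}),\theta^{t,s}),\\
v''&:=2^{\ell_t+1}\big[\Gamma_i(a,x;b_t,\theta^{t,0})-\Gamma_i(a,x;b_t',\theta^{t,0})\big],\\
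f_i^{t+1}(x)&:=\Pi_{\A_i}\big(a+\tau_t(v'+v'')\big).
\end{align*}

\item[Step 3.] If $\sum_t\ell_t>6T$, return the empty list. Otherwise return $f^T$ for every code with $\sum_t\|\lfloor2^{-\ell_t}z_t\rfloor\|_1\le12kT$.
\end{itemize}
\end{alg}

The term $v'$ estimates the marginal utility against the current profile. For the right code, $v''$ corrects it to the marginal utility against a given equilibrium, and the variance of the correction is proportional to the current squared error.

\begin{lema}[Every equilibrium has a short code]\label{l-code}
Let Assumption \ref{A} hold. Algorithm \ref{alg1} returns at most $e^{9kT}$ profiles. For each $g\in\Eq$, with probability at least $1/2$, one of them satisfies $\|f^T-g\|_2\le\varepsilon$.
\end{lema}

\pf Put $m=kT$. The number of $w\in\mathbb Z^m$ with $\|w\|_1\le12m$ is at most $2^m\binom{13m}m\le(26e)^m$. Each $w$ equals $(\lfloor2^{-\ell_t}z_t\rfloor)_t$ for exactly $2^{k\sum_t\ell_t}\le64^m$ codes. Since $26e\cdot64<e^9$, the first claim follows.

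Now fix $g\in\Eq$ and choose the code recursively by
\[
z_t:=\lfloor2^{\ell_t}\zeta_t\rfloor,\qquad \zeta_t:=\big(g(\theta^{t,0})-f^t(\theta^{t,0})\big)/\delta_t .
\]
Then $f^t$ depends only on the draws with index less than $t$. We write $\E_t$ for expectation conditional on those draws. We prove by induction that
\begin{equation}\label{eq:ind}
\E\|f_i^t(x)-g_i(x)\|^2\le e_t\quad\mbox{for every }i\in N\mbox{ and every }x\in\Theta_i .
\end{equation}
For $t=0$ this is the bound on the diameters. Assume it for $t$. Then
\begin{equation}\label{eq:prof}
\E\|f^t(\theta)-g(\theta)\|^2\le r_t^2\quad\mbox{for every fixed }\theta\in\Theta .
\end{equation}
Fix $i$ and $x$, and put $a=f_i^t(x)$, $a^*=g_i(x)$ and $v=v'+v''$.

\emph{The mean of $v$.} Let $b^{(-1)}(\theta):=f^t(\theta)$ and, for $\ell\ge0$,
\[
b^{(\ell)}(\theta):=\Pi_\A\Big(f^t(\theta)+\delta_t2^{-\ell}\big\lfloor2^\ell(g(\theta)-f^t(\theta))/\delta_t\big\rfloor\Big).
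\]
Since $\lfloor\lfloor y\rfloor/2\rfloor=\lfloor y/2\rfloor$, we have $b_t=b^{(\ell_t)}(\theta^{t,0})$ and $b_t'=b^{(\ell_t-1)}(\theta^{t,0})$. The projection is nonexpansive and $\delta_t\sqrt k=r_t$. Hence $b^{(\ell)}\to g$ uniformly, and at every $\theta$
\begin{equation}\label{eq:inc}
\|b^{(0)}-b^{(-1)}\|\le\|g-f^t\|+r_t,\qquad\|b^{(\ell)}-b^{(\ell-1)}\|\le2^{-\ell}r_t\quad(\ell\ge1).
\end{equation}
Averaging over $\ell_t$ cancels the factor $2^{\ell_t+1}$ and leaves an absolutely convergent telescoping series. Thus
\[
\E_tv''=\nabla\rho_i(a,g_{-i},x)-\nabla\rho_i(a,f^t_{-i},x).
\]
As $\E_tv'=\nabla\rho_i(a,f^t_{-i},x)$, we obtain $\E_tv=\nabla\rho_i(a,g_{-i},x)$.

\emph{The variance of $v$.} The terms $v'$ and $v''$ are conditionally independent, and
\[
\E_t\|v'-\E_tv'\|^2\le B^2H/M_t\le L^2Hr_t^2 .
\]
The sample $\theta^{t,0}$ is independent of $f^t$. So (a), (b), (\ref{eq:prof}) and (\ref{eq:inc}) give
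\begin{align*}
\E\|v''\|^2&\le L^2\sum_{\ell\ge0}2^{\ell+1}\int h_i(\theta_{-i}|x)^2\,\E\|b^{(\ell)}(\theta)-b^{(\ell-1)}(\theta)\|^2\,d\mu(\theta)\\
&\le L^2H\Big(2\cdot4r_t^2+\sum_{\ell\ge1}2^{1-\ell}r_t^2\Big)=10L^2Hr_t^2 .
\end{align*}
Therefore $\E\|v-\E_tv\|^2\le11nHL^2e_t$.

\emph{The recursion.} For every $y\ge0$ we have $\sigma y^\nu\ge\sigma_t(y^2-e_t/4)$. Indeed, this follows from the definition of $\sigma_t$ when $y^2\ge e_t/4$, and the right hand side is negative otherwise. Since $g$ is an equilibrium, $a^*=\Pi_{\A_i}(a^*+\tau_t\nabla\rho_i(a^*,g_{-i},x))$. Using nonexpansiveness, (a) and (c), we get
\begin{align*}
\E_t\|f_i^{t+1}(x)-a^*\|^2
&\le\big\|a-a^*+\tau_t\big(\nabla\rho_i(a,g_{-i},x)-\nabla\rho_i(a^*,g_{-i},x)\big)\big\|^2+\tau_t^2\E_t\|v-\E_tv\|^2\\
&\le(1-2\tau_t\sigma_t+\tau_t^2L^2)\|a-a^*\|^2+\tfrac12\tau_t\sigma_te_t+\tau_t^2\E_t\|v-\E_tv\|^2 .
\end{align*}
The first coefficient is nonnegative because $\sigma_t\le L$. Taking expectations and using (\ref{eq:par}),
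\[
\E\|f_i^{t+1}(x)-a^*\|^2\le\big(1-\tfrac32\tau_t\sigma_t+12nHL^2\tau_t^2\big)e_t=e_{t+1}.
\]
This proves (\ref{eq:ind}).

\emph{The length of the code.} We have $\lfloor2^{-\ell_t}z_t\rfloor=\lfloor\zeta_t\rfloor$, and by (\ref{eq:prof})
\[
\E\|\lfloor\zeta_t\rfloor\|_1\le k+\sqrt k\,r_t/\delta_t=2k .
\]
Also $\E\ell_t=1$, and $\E\|f^T-g\|_2^2\le ne_T\le\varepsilon^2/6$. By Markov's inequality, each of the events
\[
\sum_t\|\lfloor\zeta_t\rfloor\|_1>12kT,\qquad\sum_t\ell_t>6T,\qquad\|f^T-g\|_2>\varepsilon
\]
has probability at most $1/6$. When none occurs, the algorithm returns the required profile.
\qed

Let $\Nc(\varepsilon)$ be the least number of closed $\|\cdot\|_2$-balls of radius $\varepsilon$ that cover $\Eq$. The upper box-counting dimension of $\Eq$ is $\limsup_{\varepsilon\to0}\ln\Nc(\varepsilon)/\ln(1/\varepsilon)$, and it is defined in the same way for $\|\cdot\|_\infty$.

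\begin{thm}[Finite dimension of the equilibrium set]\label{t-dim}
Let Assumption \ref{A} hold and $\varepsilon\in(0,1)$. Then
\begin{itemize}
\item[(i)] $\Eq$ is covered by at most $2e^{9kT(\varepsilon)}$ balls of radius $2\varepsilon$ in $\|\cdot\|_2$ with centres in $\Eq$;
\item[(ii)] if $\nu=2$, then $\Nc(2\varepsilon)\le2e^{9k}(6n/\varepsilon^2)^{216D}$, and $\Eq$ has upper box-counting dimension at most $432D$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.
\end{itemize}
\end{thm}

\pf Part (i). Let $P\subset\Eq$ be a finite set whose points are more than $2\varepsilon$ apart. By Lemma \ref{l-code}, the expected number of points of $P$ within $\varepsilon$ of the returned list is at least $|P|/2$. A returned profile is within $\varepsilon$ of at most one point of $P$. Hence $|P|\le2e^{9kT(\varepsilon)}$, and a maximal such set provides the centres.

Part (ii). For $\nu=2$ we have $e_t=(1-1/(24n\kappa^2H))^t$. Therefore
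\begin{equation}\label{eq:T}
T(\varepsilon)\le1+24n\kappa^2H\ln(6n/\varepsilon^2),
\end{equation}
which gives the bound on $\Nc$. By (\ref{eq:lip}), $\|g-g'\|_\infty\le\kappa\sqrt H\|g-g'\|_2$ for $g,g'\in\Eq$. So the same dimension bound holds in the infinity norm.
\qed

Example \ref{ex1} shows that for two players the bound is sharp, up to an absolute constant, jointly in $k$, $\kappa$ and $H$. For quadratic games with interior equilibria, a bound of this kind follows by counting eigenvalues of a Hilbert--Schmidt operator. The theorem shows that nonlinearity and constraints do not increase its order.

There is also a structural consequence. A compact subset of a Banach space with upper box-counting dimension $d$ is mapped injectively into $\R^m$ by some bounded linear map whenever $m>2d$ \cite{HK}. Thus, for $\nu=2$, an equilibrium is identified among all equilibria by $\lfloor864D\rfloor+1$ suitable linear moments of the behavioural functions.

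We now show that the picture changes as soon as $\nu>2$.

\begin{thm}[Concavity of higher order]\label{t-nu}
Let $\nu>2$.
\begin{itemize}
\item[(i)] Under Assumption \ref{A}, $\ln\Nc(\varepsilon)\le C\varepsilon^{-2(\nu-2)}$ for $\varepsilon\in(0,1)$, where $C$ depends only on $D$ and $\nu$.
\item[(ii)] For every sufficiently small $\varepsilon$ there is a two-player game satisfying Assumption \ref{A} with $k=2$, $H=B=1$, $L=\nu$ and $\sigma=2^{2-\nu}/(\nu-1)$, for which $\ln\Nc(\varepsilon)\ge\frac{\ln2}2(8\varepsilon)^{-2(\nu-2)}$.
\end{itemize}
\end{thm}

\pf Part (i). By (\ref{eq:par}), $e_{t+1}=e_t(1-c_0e_t^{\nu-2})$ with $c_0=4^{2-\nu}/(24n\kappa^2H)$. Bernoulli's inequality gives $e_{t+1}^{2-\nu}\ge e_t^{2-\nu}+(\nu-2)c_0$. Hence
\[
T(\varepsilon)\le1+\frac{(6n/\varepsilon^2)^{\nu-2}}{(\nu-2)c_0},
\]
and we apply Theorem \ref{t-dim}(i).

Part (ii). Let $m$ be the largest power of $2$ for which $\varrho:=m^{-1/(2(\nu-2))}\ge8\varepsilon$. Then $m\ge\frac12(8\varepsilon)^{-2(\nu-2)}$, and $\varrho\le1/2$ for small $\varepsilon$. Let the types $p,q$ be independent and uniform on $\{1,\dots,m\}$, and let $\A_i=[-1/2,1/2]$. With $s_{pq}$ and $U$ as in Example \ref{ex1}, set
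\[
u_i=-c(a_i)+s_{pq}a_1a_2,\qquad c'(y)=y\max\{m^{-1/2},|y|^{\nu-2}\}.
\]
Almost everywhere, $|y|^{\nu-2}\le c''(y)\le\nu-1$. The upper bound gives (a) with $L=\nu$. The integral of $|y|^{\nu-2}$ over an interval of given length is smallest when the interval is centred at $0$, so the lower bound gives (c) with the stated $\sigma$.

On $[-\varrho,\varrho]$ we have $c'(y)=m^{-1/2}y$. Hence $(f_1,f_2)=(\varrho Uy,\varrho y)$ is an equilibrium for every $y$ in
\[
K:=\{y\in\R^m:|y_q|\le1\mbox{ and }|(Uy)_p|\le1\mbox{ for all }p,q\}.
\]
\v{S}id\'ak's inequality \cite{Sid} states that a centred Gaussian vector $X$ satisfies $\mbox{Prob}(|X_j|\le1\mbox{ for all }j)\ge\prod_j\mbox{Prob}(|X_j|\le1)$. So $K$ has standard Gaussian measure at least $(2/3)^{2m}$. The unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. A Euclidean ball of radius $\sqrt m/8$ therefore has Gaussian measure at most $(\sqrt e/8)^m$, and at least $2^m$ such balls are needed to cover $K$. Since $\varepsilon\le\varrho/8$, it follows that $\Nc(\varepsilon)\ge2^m$.
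\qed

\section{Approximation schemes for (BNE)}

In this section $\nu=2$. We call $f\in\F$ an \emph{$\varepsilon$-equilibrium} if $\|f-\Psi(f)\|_2\le\varepsilon$. The gain of player $i$ from deviating, averaged over $\mu_i$, is then at most $B\varepsilon$.

The schemes are given the constants in Assumption \ref{A}. We count as one operation an arithmetic step, a coin toss, a draw from $\mu$, an evaluation of $h_i$ or $\nabla u_i$, and a projection onto $\A_i$.

A profile $f^T$ from Algorithm \ref{alg1} is stored as a finite table, consisting of the draws, the values $f^t(\theta^{t,s})$ and the vectors $b_t,b_t'$. Given the table, $f^T_i(x)$ is evaluated at any type $x$ by running the $T$ updates in Step 2 at that type. Under the conditions of comment 3 in Section 2, $f^T$ is continuous.

\subsection{Computing all equilibria}

Algorithm \ref{alg1} also returns profiles that are far from equilibrium. To discard them we use the projected gradient residual $R(f):=\|f-\Phi(f)\|_2$, where
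\[
\Phi_i(f)(x):=\Pi_{\A_i}\big(f_i(x)+L^{-1}\nabla\rho_i(f_i(x),f_{-i},x)\big).
\]
It is estimated as follows. Draw $\theta^0,\dots,\theta^M$ independently from $\mu$, and put
\[
\hat v_i:=\frac1M\sum_{s=1}^M\Gamma_i(f_i(\theta_i^0),\theta_i^0;f(\theta^s),\theta^s),\qquad
Z:=\big\|f(\theta^0)-\Pi_\A(f(\theta^0)+\hat v/L)\big\| .
\]

\begin{lema}[The residual]\label{l-res}
Let Assumption \ref{A} hold with $\nu=2$, and let $f\in\F$, $g\in\Eq$. Then
\begin{itemize}
\item[(i)] $\|f-\Psi(f)\|_2\le2\kappa R(f)$;
\item[(ii)] $R(f)\le4\sqrt{nH}\,\|f-g\|_2$;
\item[(iii)] $0\le Z^2\le n$ and $|(\E Z^2)^{1/2}-R(f)|\le\beta\sqrt{nH/M}$.
\end{itemize}
\end{lema}

\pf Part (i). Fix $i$ and $x$. Write $G=\nabla\rho_i(\cdot,f_{-i},x)$, $a=f_i(x)$, $a^+=\Phi_i(f)(x)$, $a^*=\Psi_i(f)(x)$ and $d=a-a^+$. The projection and optimality conditions read
\[
(Ld+G(a))^T(a^*-a^+)\le0,\qquad G(a^*)^T(a^+-a^*)\le0 .
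\]
Add them and substitute $a^*-a^+=(a^*-a)+d$. By (a) and (c), $\sigma\|a-a^*\|^2\le2L\|d\|\,\|a-a^*\|$, which gives the claim.

Part (ii). Since $\Phi(g)=g$, conditions (a) and (\ref{eq:cs}) give
\[
\|\Phi_i(f)(x)-g_i(x)\|\le2\|f_i(x)-g_i(x)\|+\sqrt H\|f-g\|_2 .
\]
Hence $R(f)\le(3+\sqrt{nH})\|f-g\|_2$.

Part (iii). The first claim holds because $\A$ has diameter at most $\sqrt n$. Given $\theta^0$, the vector $\hat v_i$ has mean $\nabla\rho_i(f_i(\theta_i^0),f_{-i},\theta_i^0)$ and variance at most $B^2H/M$. The second claim follows from nonexpansiveness and Minkowski's inequality.
\qed

\begin{alg}[All equilibria]\label{alg2}\rm
Given $\varepsilon,\alpha\in(0,1)$, set
\[
\gamma=\frac{\varepsilon}{10\kappa},\qquad\varepsilon'=\frac{\gamma}{4\sqrt{nH}},\qquad T=T(\varepsilon'),\qquad I=\lceil\log_2(4e^{9kT}/\alpha)\rceil .
\]
\begin{itemize}
\item[Step 1.] Run Algorithm \ref{alg1} with accuracy $\varepsilon'$ independently $I$ times, and collect all the returned profiles.
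\item[Step 2.] For each of them, compute the average $\overline Z$ of $\lceil n^2\gamma^{-4}\ln(4Ie^{9kT}/\alpha)\rceil$ fresh independent copies of $Z^2$, with $M=\lceil nH\beta^2/\gamma^2\rceil$. Keep the profile if $\overline Z\le9\gamma^2$.
\end{itemize}
\end{alg}

\begin{thm}[Approximation of all equilibria in polynomial time]\label{t-all}
Let Assumption \ref{A} hold with $\nu=2$. Algorithm \ref{alg2} uses at most
\begin{equation}\label{eq:time}
(D/\varepsilon)^{CD}\,\beta^4\ln^2(2/\alpha)
\end{equation}
operations, where $C$ is an absolute constant. With probability at least $1-\alpha$, the list $\mathcal L$ of profiles it keeps has both of the following properties:
\begin{itemize}
\item[(i)] every $f\in\mathcal L$ is an $\varepsilon$-equilibrium;
\item[(ii)] for every $g\in\Eq$ there is $f\in\mathcal L$ with $\|f-g\|_2\le\varepsilon$. In particular, $\mathcal L$ is nonempty.
\end{itemize}
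\end{thm}

\pf By Theorem \ref{t-dim}(i) there is a fixed set $P\subset\Eq$ with $|P|\le2e^{9kT}$ such that every equilibrium is within $2\varepsilon'$ of $P$. By Lemma \ref{l-code}, the probability that some point of $P$ has no collected profile within $\varepsilon'$ is at most $|P|2^{-I}\le\alpha/2$.

At most $Ie^{9kT}$ profiles are collected. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$ all of them satisfy $|\overline Z-\E Z^2|\le\gamma^2$. By Lemma \ref{l-res}(iii), they then satisfy $|\overline Z^{1/2}-R(f)|\le2\gamma$.

Suppose that neither failure occurs. A kept profile has $R(f)\le5\gamma$, so (i) follows from Lemma \ref{l-res}(i). A collected profile within $\varepsilon'$ of $P$ has $R(f)\le\gamma$ by Lemma \ref{l-res}(ii), so it is kept. As $3\varepsilon'\le\varepsilon$, this proves (ii).

It remains to count operations. For $t<T$ we have $6ne_t>\varepsilon'^2$. So one run of Algorithm \ref{alg1} draws $M_*\le T(2+6\beta^2/\varepsilon'^2)$ type profiles. Up to factors polynomial in $k$ and $T$, evaluating a profile costs $M_*$ operations and building its table costs $M_*^2$. Each copy of $Z$ needs $M+1$ evaluations. The total is thus at most $e^{9kT}\beta^4\ln^2(2/\alpha)$ times a fixed polynomial in $D$ and $1/\varepsilon$. Finally, by (\ref{eq:T}) and $n\le k$,
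\[
e^{9kT}\le e^{9k}(9600D/\varepsilon^2)^{216D}.
\]
Since $D\ge4$ and $D\ge k$, we obtain (\ref{eq:time}).
\qed

We add three comments. First, the guarantees can be made uniform over types. By (\ref{eq:lip}), the best responses $\bar f=\Psi(f)$, $f\in\mathcal L$, satisfy $\|\bar f-\Psi(\bar f)\|_\infty\le\kappa\sqrt H\varepsilon$, and every equilibrium is within $\kappa\sqrt H\varepsilon$ of one of them in the infinity norm. Each value $\bar f_i(x)$ is the solution of a strongly concave stochastic program in $k_i$ variables.

Second, by Lemma \ref{l-exist}, lists with properties (i) and (ii) converge to $\Eq$ in the Hausdorff distance as $\varepsilon\to0$. We claim no rate for the distance from an $\varepsilon$-equilibrium to $\Eq$.

Third, the exponent cannot be improved in order for two players. In Example \ref{ex1}, any list with property (ii) has at least $c\,\varepsilon^{-D/8}$ members, where $c>0$ depends on the game. For $\nu>2$, Theorem \ref{t-nu}(ii) rules out any polynomial bound depending only on the constants in Assumption \ref{A}.

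\subsection{Selecting the best equilibrium}

Let $w:\A\times\Theta\to[-1,1]$ be measurable and $1$-Lipschitz in $a$, and put $W(f):=\int w(f(\theta),\theta)\,d\mu$. When $\mu$ is a common prior, $W$ may be a normalized expected welfare or revenue. Consider the problem
\[
\mbox{(BNE-opt)}\qquad\mbox{find an $\varepsilon$-equilibrium $f$ with }\ W(f)\ge\max_{g\in\Eq}W(g)-\varepsilon .
\]

\begin{cor}[Optimization over equilibria]\label{c-opt}
Let Assumption \ref{A} hold with $\nu=2$, and count an evaluation of $w$ as one operation. Then (BNE-opt) can be solved with probability at least $1-\alpha$ within the bound (\ref{eq:time}), for a larger absolute constant $C$.
\end{cor}

\pf Run Algorithm \ref{alg2} with $\varepsilon/2$ and $\alpha/2$. By Hoeffding's inequality, $O(\varepsilon^{-2}\ln(4|\mathcal L|/\alpha))$ samples estimate $W$ on all of $\mathcal L$ to within $\varepsilon/4$, with probability at least $1-\alpha/2$. Return the profile with the largest estimate. The claim follows from $|W(f)-W(g)|\le\|f-g\|_2$.
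\qed

Here only one profile is returned, so the size of $\Eq$ gives no lower bound. Nevertheless the exponent must grow. The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT in time subexponential in the number of variables. By the deterministic reduction of Chen, Huang, Kanj and Xia \cite{CHKX}, it implies that no bounded-error algorithm decides whether a graph with $V$ vertices has a clique of size $m$ in time $\varphi(m)V^{o(m)}$, for any computable $\varphi$.

\begin{thm}[The exponent must be linear in $H$]\label{t-eth}
Assume the randomized exponential time hypothesis. For no computable $\varphi$ does a bounded-error algorithm solve (BNE-opt) in time $\varphi(H)\varepsilon^{-o(H)}$ times a polynomial in the input size. This holds even for two players with a common prior, finite type spaces, $\A_i=[0,1]$, $\nu=2$, $\kappa=\sqrt5$ and $\beta=1$.
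\end{thm}

\pf Take a graph on $\{1,\dots,V\}$ with at least one edge, and let $m\ge2$. Let $\theta_1$ be uniform on $\{1,\dots,m\}$. Let $\theta_2$ equal $\theta_1$ with probability $1/2$, and otherwise be uniform on the remaining values. Take this prior as $\mu$, and set
\[
u_i=-\tfrac12a_i^2+2\cdot1_{\{\theta_1=\theta_2\}}a_1a_2 .
\]
Then $\Psi(f_1,f_2)=(f_2,f_1)$. Assumption \ref{A} holds with $\sigma=1$, $L=\sqrt5$, $B=2$ and $H=m$, since $\int h_i^2d\mu_{-i}=m^2/(4(m-1))$.

Let $K$ be the set of points $(v/V,v'/V)$ with $v$ and $v'$ adjacent. Let $\mbox{dist}$ denote distance in the maximum norm, and put
\[
w(a,\theta)=-1_{\{\theta_1\ne\theta_2\}}\,\mbox{dist}(a,K),\qquad\varepsilon=\frac1{20m^2V}.
\]
Suppose that the graph has a clique $v_1,\dots,v_m$. Then $g_1(j)=g_2(j)=v_j/V$ is an equilibrium with $W(g)=0$. So any solution $f$ of (BNE-opt) satisfies $W(f)\ge-\varepsilon$, and also $|f_1(j)-f_2(j)|\le\sqrt m\,\varepsilon$ for all $j$.

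Each pair $j\ne j'$ has probability at least $1/(2m^2)$. Hence $(f_1(j),f_2(j'))$ is within $1/(10V)$ of $K$, and $(f_1(j),f_1(j'))$ is at distance less than $1/(2V)$ from $K$. The integers nearest to $Vf_1(1),\dots,Vf_1(m)$ are therefore pairwise adjacent vertices.

We can thus decide whether there is a clique of size $m$ by solving (BNE-opt), rounding and checking the result. An algorithm as in the statement would do so in time $\tilde\varphi(m)V^{o(m)}$ for a computable $\tilde\varphi$, which is a contradiction.
\qed

Theorem \ref{t-eth} counts bit operations, whereas Corollary \ref{c-opt} counts arithmetic operations. On the games in the proof the two differ by a polynomial factor, because Algorithm \ref{alg1} amplifies rounding errors by at most $m^{O(T)}$. The lower bounds concern listing and selecting equilibria. We do not settle whether an exponent growing with $\kappa$ and $H$ is needed to find a single, arbitrary $\varepsilon$-equilibrium.

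\section{Applications to rent-seeking contests}

Fey \cite{Fey} and Ewerhart \cite{Ewe} studied lottery contests with private costs or valuations. In \cite[Section 5]{GXZ}, the private cost model with a positive minimum effort is shown to have a unique equilibrium by a monotonicity argument, and a heuristic iteration is used for computation. Monotonicity can be lost when a player cares about which rival wins, as in Linster \cite{Lin}. We allow this, and we allow all values and costs to depend on all types.

Let $\A_i=[a_-,a_+]$ with $0<a_-<a_+\le1$, and write $\bar a=\sum_ja_j$. Player $i$ receives $v_{ij}(\theta)$ if player $j$ wins and has unit cost $c_i(\theta)$, so that
\begin{equation}\label{eq:contest}
u_i(a,\theta)=\sum_{j\in N}v_{ij}(\theta)\frac{a_j}{\bar a}-c_i(\theta)a_i .
\end{equation}
The functions $v_{ij}$ and $c_i$ are bounded and measurable. Put $d_{ij}=v_{ii}-v_{ij}$. The model of \cite{GXZ} has $d_{ij}=1$ for $j\ne i$ and $c_i=\theta_i$.

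\begin{prop}[Contests with interdependent values]\label{p-contest}
Suppose that the beliefs satisfy Assumption \ref{A}(b), and that $0\le d_{ij}(\theta)\le v_+$ and $\max_jd_{ij}(\theta)\ge v_->0$ for all $i,j,\theta$. Then Theorems \ref{t-dim} and \ref{t-all} and Corollary \ref{c-opt} apply to (\ref{eq:contest}) with $\nu=2$ and
\[
D=n^5H\,(v_+/v_-)^2(a_+/a_-)^6 .
\]
\end{prop}

\pf Let $Y_i=\sum_{j\ne i}d_{ij}a_j$, so that $v_-a_-\le Y_i\le v_+\bar a$. Then
\[
\frac{\partial u_i}{\partial a_i}=\frac{Y_i}{\bar a^2}-c_i,\qquad
\frac{\partial^2u_i}{\partial a_i\partial a_j}=\frac{d_{ij}}{\bar a^2}-\frac{2Y_i}{\bar a^3}\quad(j\in N).
\]
The first expression is bounded. Since $d_{ii}=0$, condition (c) holds with $\sigma=2v_-a_-/(na_+)^3$. Each second derivative is at most $2v_+/(na_-)^2$ in absolute value, so (a) holds with $L=2\sqrt n\,v_+/(na_-)^2$. Thus $\kappa=n^{3/2}(v_+/v_-)(a_+/a_-)^3$, and $k=n$.
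\qed

In particular, under a common prior $\mu$, a contest designer can take $w=\bar a/n$ or $w=-\bar a/n$. Corollary \ref{c-opt} then gives approximate equilibria whose expected effort is, up to $\varepsilon$, at least as high (respectively as low) as in every exact equilibrium. The last example shows that the dependence on $H$ does occur in contests.

\begin{ex}[Team contests]\rm
Two teams $\{1,2\}$ and $\{3,4\}$ compete for a prize which is a public good within the winning team, as in \cite{KNR}. Thus $v_{ij}=1$ if $i$ and $j$ are in the same team, and $v_{ij}=0$ otherwise. Let $c_i=1$ and $\A_i=[1/16,1/4]$. The members of a team share a signal, and the two teams' signals are independent and uniform on $\{1,\dots,J\}$. Then $H=J$. Every profile with
\[
f_1(j)+f_2(j)=f_3(j)+f_4(j)=1/4\quad\mbox{for all }j
\]
makes all marginal utilities vanish, and so is an equilibrium. Hence $\Eq$ has dimension at least $2J$, while Proposition \ref{p-contest} bounds it by a constant multiple of $J$.
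\end{ex}

The constants in these bounds are large, and we have not tested the schemes numerically. The results determine how the cost of computing all equilibria depends on the accuracy. They do not provide a practical solver.

\end{document}
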